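# A Statistical-Computational Gap for Non-probability Survey Samples under the Hardness of Noisy Linear Equations

Claude

*Autonomous unpublished manuscript*

> We ask how large a reference probability sample must be in order to correct a non-probability sample for selection on $p$ covariates. We assume a correct logistic propensity score model with bounded odds ratios, a Poisson reference sample, and a bounded response with no outcome model. The population size and the sizes $n_A\ge n_B$ of the non-probability and reference samples are fixed powers of $p$. A constrained, sample-split version of the doubly robust estimator of Chen, Li and Wu runs in polynomial time and has bias $O(p\log p/n_B)$. We prove that a polynomial-time estimator with worst-case bias smaller than $\min(1,p/n_B)$ by a power of $p$ would solve learning parity with noise, and learning with errors, in dimension $\ell$ in time $\exp\{O(\sqrt{\ell}\log\ell)\}$. Unless such algorithms exist, the threshold for root-$n_B$ estimation in polynomial time is $n_B=p^2$, whatever power of $p$ is taken for $n_A$. The barrier is not a lack of information: once $n_A$ exceeds $p^2$ by logarithmic factors, an exponential-time estimator attains the root-$n_B$ rate for every $n_B$.
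>
> KEY WORDS  Computational lower bound, design-based inference, doubly robust estimator, learning parity with noise, propensity score, reference sample.

## 1. INTRODUCTION

A non-probability sample is usually analyzed with the help of a reference probability sample that measures the same covariates. Chen, Li and Wu (2020) gave this practice a rigorous basis. They estimated the propensity scores from a pseudo-likelihood and combined them with an outcome regression to form a doubly robust estimator of the population mean. Their theory keeps the number of covariates fixed and takes the two sample sizes to be of the same order.

The two samples play unequal roles in that pseudo-likelihood. The non-probability sample enters only through its covariate total, and all the curvature comes from the reference sample. Their costs are also unequal, since volunteers are cheap and probability samples are expensive. Meanwhile, ignorable selection becomes credible only when many covariates are used. It is therefore natural to ask whether a surplus of volunteers can make up for a reference sample that is small relative to the number of covariates.

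Earlier work does not settle this question. Yang, Kim and Song (2020) allowed many covariates under sparsity, and Dai et al. (2026) fitted the pseudo-likelihood with neural networks. Adil and Błasiok (2025) gave efficient algorithms for an arbitrary bounded response, with both sample sizes growing with the dimension. Zeng et al. (2024) showed that a bias of order $p/n$ is unavoidable, up to a logarithm, with one sample and $p$ cells. That obstruction comes from cells with few observed responses, and it recedes as the non-probability sample grows.

Kim et al. (2022) pointed in the other direction. They showed that a predictor whose residuals are nearly orthogonal to all candidate propensity weights can be averaged over a target sample without estimating those weights. Computing such a *multiaccurate* predictor is essentially as hard as agnostic learning (Hébert-Johnson et al., 2018; Casacuberta et al., 2026). This does not imply that the survey problem is hard, because the survey analyst sees the reference sample and has to report only one number.

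In this paper we show that, under the logistic model and standard hardness assumptions, the answer is yes in principle and no in polynomial time. Our main result is a reduction from noisy linear equations to estimation of the population mean. Under those assumptions, the order $p/n_B$ of the bias of a doubly robust type estimator cannot be improved by a power of $p$ by any polynomial-time method. This covers resampling corrections, machine learning fits and higher-order influence functions (Robins et al., 2008) of any fixed order. We also construct an exponential-time estimator which does improve it. Lower bounds by reduction are familiar in other parts of statistics (Berthet and Rigollet, 2013), but we know of none for this problem.

Section 2 describes the setting. Section 3 presents the two estimators and their error bounds. The lower bound and its consequences for the size of the reference sample are given in Section 4, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

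## 2. PROPENSITY SCORES AND COMPUTING TIME

### 2.1 Basic Setting

The finite population $\mathcal U=\{1,\dots,N\}$ has fixed values $x_i\in\mathbb R^p$ and $y_i$, and the target is $\mu_y=N^{-1}\sum_i y_i$. We observe $(x_i,y_i)$ on the non-probability sample $\mathcal S_A$ and $(x_i,d_i^B)$ on the reference sample $\mathcal S_B$, where $d_i^B=1/\pi_i^B$ is the survey weight. The size $N$, nominal sample sizes $n_B\le n_A\le N/2$ and a constant $\gamma>0$ are known. Put $f=n_A/N$. We make the following assumptions.

**A1** The indicators $R_i=I(i\in\mathcal S_A)$ are independent. Their means $\pi_i^A$ satisfy $\operatorname{logit}\pi_i^A=\operatorname{logit}f+x_i^\top\theta_0$, with $|x_i^\top\theta_0|\le\gamma$ for all $i$.

**A2** The sample $\mathcal S_B$ is drawn independently of $\mathcal S_A$ by Poisson sampling, with $e^{-\gamma}\le N\pi_i^B/n_B\le e^{\gamma}$.

**A3** The responses lie in $[0,1]$ and are otherwise arbitrary.

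The offset in **A1** can be absorbed in the intercept, so this is the logistic model of Chen, Li and Wu (2020). The bounds involving $\gamma$ correspond to their condition C5, and Poisson sampling is the design of their simulations. Two further conditions, **C1** and **C2** in the Appendix, require $p\le N$ and fix the scale of $x_i$ and $\theta_0$. We impose no sparsity or rank conditions. It is convenient to write
$$
\pi_i^A=\frac{f}{\omega(x_i^\top\theta_0)},\qquad \omega(u)=f+(1-f)e^{-u},\qquad D=p\log N .
$$

### 2.2 Accuracy and Polynomial Time

For an estimator $\hat\mu$ let
$$
\operatorname{Bias}(\hat\mu)=\sup|E\hat\mu-\mu_y|,\qquad \operatorname{Risk}(\hat\mu)=\sup\{E(\hat\mu-\mu_y)^2\}^{1/2}.
$$
The suprema run over all populations, parameters and designs satisfying **A1–A3** and **C2**. Expectations refer to the selection of the two samples and to any randomization in the estimator.

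Statements about computing time refer to the regime
$$
n_A=\lceil p^a\rceil,\qquad n_B=\lceil p^b\rceil,\qquad N=2\lceil p^c\rceil,\qquad p\to\infty, \tag{2.1}
$$
with fixed rational exponents $0<b\le a\le c$ and $c\ge1$. The data are recorded with polynomially many bits. A *polynomial-time estimator* is a randomized algorithm whose running time and absolute value are bounded by a fixed power of $p$. The bound on the value is no restriction when risk is considered, since truncation to $[0,1]$ cannot increase the error.

## 3. TWO ESTIMATION PROCEDURES

### 3.1 Estimation of Propensity Scores

When $p$ is large the pseudo-likelihood need not have a maximizer. It is unbounded, for example, whenever $\sum_{\mathcal S_A}x_i$ lies outside the span of the reference covariates. We therefore constrain it.

Use independent fair coins to split $\mathcal S_A$ into $\mathcal S_{A1},\mathcal S_{A2}$ and $\mathcal S_B$ into $\mathcal S_{B1},\mathcal S_{B2}$. Up to a constant, the pseudo log-likelihood of the first halves is
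$$
l^*(\theta)=\sum_{i\in\mathcal S_{A1}}x_i^\top\theta-\sum_{i\in\mathcal S_{B1}}d_i^B\,\psi(x_i^\top\theta),\qquad \psi(u)=\log(1-f+fe^u).
$$
Let $\hat\theta$ maximize this concave function, to within an additive error of one, subject to $\|\theta\|_\infty\le N$ and $|x_i^\top\theta|\le\gamma$ for $i\in\mathcal S_{A1}\cup\mathcal S_{B1}$. Write $[u]_r^s$ for $u$ truncated to $[r,s]$, and put
$$
\hat u_i=[x_i^\top\hat\theta]_{-\gamma}^{\gamma},\qquad \hat\pi_i^A=f/\omega(\hat u_i).
$$

### 3.2 A Polynomial-Time Estimator

Take the working predictions $\hat m_i=[x_i^\top\hat\beta]_0^1$, where $\hat\beta$ solves
$$
\sum_{i\in\mathcal S_{A1}}\Big(\frac1{\hat\pi_i^A}-1\Big)(y_i-\hat m_i)\,x_i=0. \tag{3.1}
$$
This is the equation of Kim and Haziza (2014) that appears in Section 4.2 of Chen, Li and Wu (2020). With the truncated link it always has a solution. Define
$$
\hat\mu_{DR}=\frac1N\Big\{\sum_{\mathcal S_{A1}}(y_i-\hat m_i)+\sum_{\mathcal S_{A2}}\Big(\frac2{\hat\pi_i^A}-1\Big)(y_i-\hat m_i)+\sum_{\mathcal S_{B1}}\hat m_i+\sum_{\mathcal S_{B2}}(2d_i^B-1)\hat m_i\Big\}.
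$$
If the fits are held fixed and the coins are averaged out, this becomes the estimator $\hat\mu_{DR1}$ of Chen, Li and Wu (2020).

**Theorem 1.** *Under **A1–A3** and **C1–C2**, there is a constant $C$ depending only on $\gamma$ such that*
$$
\operatorname{Bias}(\hat\mu_{DR})\le \frac{CD}{n_B},\qquad \operatorname{Risk}(\hat\mu_{DR})\le C\Big(\frac1{\sqrt{n_B}}+\frac D{n_B}\Big).
$$
*In the regime (2.1), $\hat\mu_{DR}$ is a polynomial-time estimator.*

It is known that (3.1) removes the first-order effect of estimating $\theta_0$ (Kim and Haziza, 2014; Tan, 2020). Theorem 1 gives a design-based form of this fact for arbitrary bounded covariates. The bound does not improve as $n_A$ grows.

### 3.3 An Exponential-Time Estimator

The second estimator makes the residuals nearly orthogonal to all changes in the propensity weights, rather than to their linear approximations. It follows the idea of Kim et al. (2022) and implements it by defensive forecasting (Vovk, Takemura and Shafer, 2005).

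Let $\Theta$ be the grid of spacing $1/(pN)$ in $[-N,N]^p$, and put $\omega_\theta(x)=\omega([x^\top\theta]_{-\gamma}^\gamma)$. Define
$$
\mathcal H=\{\lambda(\omega_\theta-\omega_{\theta'}):\theta,\theta'\in\Theta\},\qquad \lambda=\{\max(n_B,D)/n_A\}^{1/2}.
$$
Give the units of $\mathcal S_A$ independent times $T_i$, uniform on $[0,1]$. We define predictions $m_t(x)$ and residuals $e_i(t)=y_i-m_t(x_i)$ recursively in $t$. For $h\in\mathcal H$ let
$$
W_t(h)=\exp\Big[\sum_{i\in\mathcal S_A:\,T_i<t}\{h(x_i)e_i(T_i)-h(x_i)^2/8\}\Big].
$$
Let $m_t(x)$ be the smallest $m\in[0,1]$ such that
$$
\sum_{h\in\mathcal H}W_t(h)\exp\{h(x)(y-m)-h(x)^2/8\}\le\sum_{h\in\mathcal H}W_t(h)\quad\text{for } y=0 \text{ and } y=1. \tag{3.2}
$$
Such an $m$ always exists. With $\bar m(x)=\int_0^1m_t(x)\,dt$, put
$$
\hat\mu_F=\frac1N\sum_{\mathcal S_B}d_i^B\bar m(x_i)+\frac1N\sum_{\mathcal S_A}\Big\{\Big(\frac1{\hat\pi_i^A}-T_i\Big)e_i(T_i)+\int_{T_i}^1e_i(t)\,dt\Big\}.
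$$
The extra terms in the second sum account for units that have already been seen, as in the ordered estimator of Raj (1956).

**Theorem 2.** *Under **A1–A3** and **C1–C2**, there is a constant $C$ depending only on $\gamma$ such that*
$$
\operatorname{Bias}(\hat\mu_F)\le\frac{CD}{\sqrt{n_A\max(n_B,D)}},\qquad \operatorname{Risk}(\hat\mu_F)\le C\Big\{\frac1{\sqrt{n_B}}+\frac{D}{\sqrt{n_A\max(n_B,D)}}\Big\}.
$$

The risk is thus $O(n_B^{-1/2})$ as soon as $n_A\ge D\min(D,n_B)$, even if $n_B$ is much smaller than $p$. However, the sums in (3.2) have exponentially many terms.

## 4. LOWER BOUNDS FOR POLYNOMIAL-TIME ESTIMATORS

### 4.1 Noisy Linear Equations

Let $q\le\ell^{O(1)}$ be prime. An algorithm may request independent pairs $(v,w)\in\mathbb Z_q^\ell\times\mathbb Z_q$, with $v$ uniform. It has to distinguish between two hypotheses:

- *Null:* $w$ is uniform and independent of $v$.
- *Alternative:* $w=\langle v,s\rangle+e$, for a fixed unknown key $s$ and independent noise $e$.

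The algorithm *solves* the problem if, for all large $\ell$, it is correct with probability at least $2/3$ under the null and under every key. We assume that $\rho=E\cos(2\pi e/q)\ge\rho_0$ for a constant $\rho_0>0$, and that the noise can be simulated in polynomial time up to total variation error $2^{-\ell}$.

The case $q=2$ with a constant noise rate below $1/2$ is *learning parity with noise*. The case of a polynomial modulus with discretized Gaussian noise is *learning with errors*, which underlies lattice-based cryptography (Regev, 2009). In the *$k$-sparse parity* problem, $q=2$ and $s$ is known to have exactly $k$ nonzero entries. We use two assumptions.

**H1** For at least one modulus and noise distribution as above, the problem cannot be solved in time $\exp\{O(\sqrt\ell\log\ell)\}$.

**H2** For some constant noise rate below $1/2$, there is no exponent $C^*$ such that $k$-sparse parity can be solved in time $O(\ell^{C^*})$ for every fixed $k$.

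Both are much weaker than what current algorithms suggest. The fastest known methods take time $2^{O(\ell/\log\ell)}$ for learning parity with noise (Blum, Kalai and Wasserman, 2003) and $2^{O(\ell)}$ for learning with errors at the standard parameters; see Bangachev et al. (2024) for a review. For sparse parity the known exponents grow linearly with $k$ (Valiant, 2015).

### 4.2 The Reduction

We say that $\hat\mu$ has *accuracy* $r$ if either of the following holds:

- $\operatorname{Bias}(\hat\mu)\le r$;
- $b<2$, and $P(|\hat\mu-\mu_y|\le r)\ge2/3$ for every admissible population, parameter and design.

In particular, $\operatorname{Risk}(\hat\mu)\le r$ implies accuracy $r$.

**Theorem 3.** *Fix $\gamma>0$ and any exponents in (2.1).*

*(i) Suppose that, for some $\eta>0$, a polynomial-time estimator has accuracy $p^{-\eta}\min(1,p/n_B)$ for all large $p$. Then **H1** is false: for every modulus and noise distribution in Section 4.1, the problem can be solved in time $\exp\{O(\sqrt\ell\log\ell)\}$.*

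*(ii) Suppose that $b<1$ and that a polynomial-time estimator has accuracy $o(1)$. Then **H2** is false.*

The proof needs only binary covariates, a binary response and equal reference weights. It also applies to estimators that are told which units belong to both samples.

The construction for part (i) is as follows. A vector $v$ is cut into $k$ blocks, and each block is read as a categorical covariate; this encoding appears in Bangachev et al. (2024, Section 2.3). The propensity score model has main effects only, but its weights contain a $k$-way interaction because of the exponential in $\omega$. A noisy linear equation is a response that correlates with exactly this interaction. It shifts $\mu_y$, although it looks like noise within $\mathcal S_A$.

The difficulty is that the reference sample depends on the key, so the reduction cannot simulate it. We use many strata with independent keys, each expected to contain at most one reference unit. The information that these units leak is then removed by a squaring argument from leakage-resilient cryptography (Pietrzak, 2009; Dodis and Yu, 2013).

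### 4.3 Required Size of the Reference Sample

Substituting (2.1) into Theorems 1–3 gives the following answer to our question.

**Corollary 1.** *Consider the regime (2.1) under **A1–A3** and **C2**.*

*(i) The polynomial-time estimator $\hat\mu_{DR}$ has risk $o(1)$ if $b>1$, and risk $O(n_B^{-1/2})$ if $b>2$.*

*(ii) Under **H2**, no polynomial-time estimator has risk $o(1)$ if $b<1$. Under **H1**, none has risk $O(n_B^{-1/2})$ if $b<2$. Both statements hold for every $a$.*

*(iii) The estimator $\hat\mu_F$ has risk $o(1)$ if $a>1$, and risk $O(n_B^{-1/2})$ if $a>\min(2,1+b)$. If $b<2$ and $a>\max(1,b)$, its risk is smaller than $\min(1,p/n_B)$ by a power of $p$.*

Under **H1**, therefore, the bias bound of Theorem 1 has the best exponent available in polynomial time for every $b\ge1$. The same is true of the risk bound for $1\le b\le2$. For example, let $n_B=p^{3/2}$ and $n_A=p^3$. The data permit an error of order $n_B^{-1/2}$, while the best exponent attainable in polynomial time is that of $n_B^{-1/3}$.

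## 5. ADDITIONAL REMARKS

Theorem 3 applies to every doubly robust procedure that runs in polynomial time, because such a procedure must be accurate when only the propensity score model is correct. Theorem 1 is likewise a statement about that model alone. It concerns the constrained, sample-split estimator, and we claim nothing for the unmodified estimator or for a misspecified propensity score.

The hard populations do not lack a parametric outcome model. For $q=2$ their responses are generated from $E(y\mid x)=\{1+\rho\cos(x^\top\beta)\}/2$. The obstacle is the cost of fitting this model. A correct outcome model that can be fitted efficiently, such as a linear one, is a further assumption and can remove the barrier.

The lower bounds are conditional, asymptotic and worst-case. They identify exponents rather than numerical sample sizes, and they leave the boundaries $b=1$ and $b=2$ in Corollary 1 undecided. For $b>1$ the construction uses rare categories. Faster polynomial-time rates may be possible for more regular covariate distributions.

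## APPENDIX

### A.1 Regularity Conditions and a Deviation Inequality

**C1** $2\le n_B\le n_A\le N/2$ and $p\le N$.

**C2** The first component of $x_i$ is one, $\|x_i\|_\infty\le1$ for all $i$, and $\|\theta_0\|_\infty\le N$.

Below, $C$ denotes positive constants depending only on $\gamma$, and $u_i=x_i^\top\theta_0$. On $[-\gamma,\gamma]$ we have $e^{-\gamma}\le\omega\le e^\gamma$ and $\psi'=f/\omega$. Also $\psi''=\psi'(1-\psi')\ge e^{-2\gamma}f/2$. In particular, $\pi_i^A$ and $\hat\pi_i^A$ are within a factor $e^\gamma$ of $f$.

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be independent Bernoulli variables with means $z_i$. Let $\varphi_i$ be non-random functions on $[-\gamma,\gamma]\times[0,1]$ that are bounded by $K\ge1$ and $K$-Lipschitz in each argument. Put $h_i=\varphi_i([x_i^\top\theta]_{-\gamma}^\gamma,[x_i^\top\beta]_0^1)$ and fix $0<\nu\le1/K$. With probability at least $1-2N^{-4}$, for all $\theta,\beta\in\mathbb R^p$,*
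$$
\Big|\sum_i(Z_i-z_i)h_i\Big|\le\nu\sum_iz_ih_i^2+\frac{C_KD}{\nu},
$$
*where $C_K$ depends only on $K$ and $\gamma$.*

*Proof.* For $|t|\le1$ we have $E\exp\{t(Z_i-z_i)\}\le\exp(z_it^2)$. Hence, for a fixed vector $h$, the left side exceeds $\nu\sum z_ih_i^2+t/\nu$ with probability at most $2e^{-t}$.

Place thresholds at spacing at most $1/(2KN)$ on the two intervals. Comparing every $x_i^\top\theta$ with every threshold involves $L=O(N^2)$ affine functions of $\theta$. By Sauer's lemma they produce at most $(L+1)^p$ patterns, and the same holds for $\beta$. Parameters with the same patterns give vectors $h$ within $1/N$ in each coordinate. Take a union bound over one representative of each pair of patterns, with $t$ a sufficiently large multiple of $D$. Passing from a representative to $h$ changes the left side by at most $1$ and $\nu\sum z_ih_i^2$ by at most $2$. ∎

### A.2 Proof of Theorem 1

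Let $Z_i^A$ and $Z_i^B$ indicate membership of $\mathcal S_{A1}$ and $\mathcal S_{B1}$. Their means are $\pi_i^A/2$ and $\pi_i^B/2$. Put
$$
\delta_i=\hat u_i-u_i,\qquad Q=f\sum_{i\in\mathcal U}\delta_i^2,\qquad \Lambda=n_AD/n_B\ge D .
$$
We use Lemma 1 five times and work on the intersection of the resulting events. Its complement has probability at most $10N^{-4}$.

*Step 1: the propensity scores.* The point $\theta_0$ is feasible, and no truncation occurs on $\mathcal S_{A1}\cup\mathcal S_{B1}$. Therefore
$$
-1\le\sum_iZ_i^A\delta_i-\sum_iZ_i^Bd_i^B\{\psi(\hat u_i)-\psi(u_i)\}. \tag{A.1}
$$
If the indicators are replaced by their means, the right side becomes
$$
\tfrac12\sum_i\{\psi'(u_i)\delta_i-\psi(\hat u_i)+\psi(u_i)\}\le-e^{-2\gamma}Q/8 .
$$
By Lemma 1, this replacement changes the first sum in (A.1) by at most $C\nu Q+CD/\nu$. For the second sum, apply the lemma to $\varphi_i(u)=(n_B/n_A)d_i^B\{\psi(u)-\psi(u_i)\}$, which is $e^{2\gamma}$-Lipschitz, and multiply by $n_A/n_B$. The change is at most $C\nu Q+C\Lambda/\nu$. Taking $\nu$ to be a small constant gives
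$$
Q\le C\Lambda. \tag{A.2}
$$

*Step 2: the remainder.* Put $r_i=y_i-\hat m_i\in[-1,1]$ and
$$
h_i=\{\omega(\hat u_i)-\omega(u_i)\}r_i=(1-f)e^{-\hat u_i}(1-e^{\delta_i})r_i ,
$$
so that $|h_i|\le C|\delta_i|$. On $\mathcal S_{A1}$ we have $\delta_i=x_i^\top(\hat\theta-\theta_0)$ and $1/\hat\pi_i^A-1=(1-f)e^{-\hat u_i}/f$. Multiplying (3.1) by $\hat\theta-\theta_0$ therefore gives
$$
\sum_{\mathcal S_{A1}}e^{-\hat u_i}\delta_ir_i=0. \tag{A.3}
$$
Since $|1-e^{\delta_i}+\delta_i|\le C\delta_i^2$, it follows that $|\sum_{\mathcal S_{A1}}h_i|\le C\sum_{\mathcal S_{A1}}\delta_i^2$. Lemma 1 applied to $\delta_i^2$ bounds the last sum by $C(Q+D)$. Applying the lemma to $h_i$ and using (A.2), we obtain
$$
\Big|\sum_{i\in\mathcal U}\pi_i^Ah_i\Big|\le C\Lambda. \tag{A.4}
$$

*Step 3: the second halves.* Condition on $\mathcal S_{A1}$ and $\mathcal S_{B1}$. Units outside $\mathcal S_{A1}$ enter $\mathcal S_{A2}$ independently with probabilities $\pi_i^A/(2-\pi_i^A)$, and likewise for the reference sample. The two reference sums in $\hat\mu_{DR}$ thus have conditional mean $\sum_{\mathcal U}\hat m_i$. With $k_i=2\pi_i^A/(2-\pi_i^A)\le2$, the conditional bias of $\hat\mu_{DR}$ is
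$$
\frac1{n_A}\sum_i(1-Z_i^A)k_ih_i=\frac1{n_A}\Big\{\sum_i\pi_i^Ah_i-\sum_i\Big(Z_i^A-\frac{\pi_i^A}2\Big)k_ih_i\Big\}.
$$
By (A.4) and Lemma 1 applied to $k_ih_i$, this is at most $C\Lambda/n_A=CD/n_B$ in absolute value. On the exceptional event it is at most $C$, because $k_i\le Cf$. The conditional variance is always at most
$$
\frac4{N^2}\sum_i\Big\{\frac{\pi_i^A}{(\hat\pi_i^A)^2}+d_i^B\Big\}\le\frac C{n_B}.
$$
Both bounds of the theorem follow.

*Step 4: computation.* The estimate $\hat\theta$ approximately maximizes a concave function over a bounded polytope containing a ball about the origin. The ellipsoid method finds it in polynomial time (Grötschel, Lovász and Schrijver, 1988).

For $\hat\beta$, put $w_i=1/\hat\pi_i^A-1$. Minimize $\sum_{\mathcal S_{A1}}w_im_i^2/2$ over $m_i\in[0,1]$, subject to $\sum_{\mathcal S_{A1}}w_i(y_i-m_i)x_i=0$. This convex quadratic program is feasible, since $m_i=y_i$ is allowed. Its constraints are linear, so a Lagrange multiplier $\hat\beta$ exists, and the solution is $m_i=[x_i^\top\hat\beta]_0^1$. Hence (3.1) is solvable.

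Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980), and $\hat\beta$ is then found by linear programming. Rounding the $w_i$ to relative accuracy $1/N$ replaces zero in (A.3) by $O(1)$, which does not affect (A.4). Finally, $|\hat\mu_{DR}|\le CN$. ∎

### A.3 Proof of Theorem 2

*Step 1: the predictions.* Let $F_y(m)$ and $W$ be the left and right sides of (3.2). Hoeffding's lemma gives $mF_1(m)+(1-m)F_0(m)\le W$. If $F_1(0)\le F_0(0)$, then $m=0$ satisfies (3.2). If $F_1(1)\ge F_0(1)$, then $m=1$ does. Otherwise $F_1-F_0$ has a root, and the root satisfies (3.2).

By convexity, (3.2) extends to all $y\in[0,1]$, so $\sum_hW_t(h)$ never increases. We have $\log|\mathcal H|\le CD$ and $\mathcal H=-\mathcal H$. Thus, for every sample and all $\theta,\theta'\in\Theta$,
$$
\Big|\sum_{\mathcal S_A}(\omega_\theta-\omega_{\theta'})(x_i)\,e_i(T_i)\Big|\le\frac\lambda8\sum_{\mathcal S_A}(\omega_\theta-\omega_{\theta'})^2(x_i)+\frac{CD}\lambda. \tag{A.5}
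$$

*Step 2: a decomposition.* Put $\tau_i=T_i$ if $R_i=1$ and $\tau_i=\infty$ otherwise. Since $y_i=\bar m(x_i)+\int_0^1e_i(t)\,dt$, we have $\hat\mu_F-\mu_y=E_1+E_2+E_3$, where
$$
E_1=\frac1N\Big\{\sum_{\mathcal S_B}d_i^B\bar m(x_i)-\sum_{\mathcal U}\bar m(x_i)\Big\},
$$
$$
E_2=\frac1N\sum_{\mathcal U}\Big\{R_i\Big(\frac1{\pi_i^A}-T_i\Big)e_i(T_i)-\int_0^{\min(\tau_i,1)}e_i(t)\,dt\Big\},
$$
$$
E_3=\frac1{n_A}\sum_{\mathcal S_A}\{\omega(\hat u_i)-\omega(u_i)\}e_i(T_i).
$$
The function $\bar m$ is independent of $\mathcal S_B$ and takes values in $[0,1]$. Hence $E_1$ has mean zero and variance at most $e^\gamma/n_B$.

The $\tau_i$ are independent, with hazards $(1/\pi_i^A-t)^{-1}$ on $[0,1]$. The $i$th summand of $E_2$ is the integral of the bounded predictable process $(1/\pi_i^A-t)e_i(t)$ against the compensated counting process of $\tau_i$. These martingales are orthogonal (Andersen et al., 1993, Chapter II). So $E_2$ has mean zero, and
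$$
E(E_2^2)=\frac1{N^2}\sum_iE\int_0^{\min(\tau_i,1)}\Big(\frac1{\pi_i^A}-t\Big)e_i(t)^2\,dt\le\frac{e^\gamma}{n_A}.
$$

*Step 3: the remainder.* Rounding $\hat\theta$ and $\theta_0$ to $\Theta$ changes each linear predictor by at most $1/N$. Therefore (A.5) gives
$$
n_A|E_3|\le C\Big\{1+\lambda\Big(1+\sum_{\mathcal S_A}\delta_i^2\Big)+\frac D\lambda\Big\}.
$$
If $D>n_B$, use $\sum_{\mathcal S_A}\delta_i^2\le C|\mathcal S_A|$ to obtain $E(E_3^2)\le CD/n_A$.

If $D\le n_B$, then (A.2) and Lemma 1 with $Z_i=R_i$ give $\sum_{\mathcal S_A}\delta_i^2\le C\Lambda$ outside an event of probability $CN^{-4}$. Here $\lambda\Lambda=D/\lambda$, so $|E_3|\le CD/\sqrt{n_An_B}$ outside that event. We always have $|E_3|\le C|\mathcal S_A|/n_A$, and this bound has a bounded fourth moment. The exceptional event therefore contributes at most $CN^{-2}$ to $E(E_3^2)$.

In both cases $E(E_3^2)\le CD^2/\{n_A\max(n_B,D)\}$, which proves the theorem. ∎

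### A.4 Proof of Theorem 3

Write $\chi(w)=\cos(2\pi w/q)$ for $w\in\mathbb Z_q$. Under the uniform distribution, $\chi$ has mean zero and mean square at least $1/2$.

*Step 1: keys and covariates.* We specify a set $\mathcal K$ of keys and a feature map $\xi:\mathbb Z_q^\ell\to\{0,1\}^{p_0}$. For each $s\in\mathcal K$ we also specify functions $\sigma_1(v),\dots,\sigma_k(v)$ with values in $\mathbb Z_q$.

- For part (i), let $k=\lfloor\sqrt\ell\rfloor$ and divide the coordinates into $k$ blocks of sizes between $k$ and $k+2$. Let $\mathcal K$ consist of the keys that are nonzero on every block. It contains a fraction at least $1-k2^{-k}\ge1/2$ of all keys. Let $\sigma_l(v)$ be the inner product of $v$ and $s$ over block $l$. Let $\xi(v)$ list the indicators of the possible values of each block, so that $p_0\le kq^{k+2}$.
- For part (ii), let $k$ be fixed and let $\mathcal K$ consist of the keys with $k$ nonzero entries. Let $\sigma_l(v)$ be the coordinate of $v$ at the $l$th of these entries. Let $\xi(v)=(1,v)$, so that $p_0=\ell+1$.

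In both cases $\sum_l\sigma_l(v)=\langle v,s\rangle$, and the $\sigma_l(v)$ are independent and uniform when $v$ is uniform. The constant function and the functions $\chi(\sigma_l(v))$ are linear in $\xi(v)$. Put
$$
\alpha=\frac\gamma{2k},\qquad z=\frac1q\sum_we^{\alpha\chi(w)}\in[1,e^\alpha],\qquad g_s(v)=\prod_{l=1}^k\frac{e^{\alpha\chi(\sigma_l(v))}}z .
$$
Then $g_s$ is a density with respect to the uniform distribution, $\log g_s$ is linear in $\xi(v)$, and $|\log g_s|\le\gamma$.

Under $g_s$ the $\sigma_l$ are independent and symmetrically distributed. Let $\kappa$ be the mean of $\chi(\sigma_l)$. The inequality $t(e^{\alpha t}-1)\ge\alpha e^{-\alpha}t^2$ for $|t|\le1$ gives $\kappa\ge\alpha e^{-2\alpha}/2$. Multiplying characteristic functions, we find that for $v\sim g_s$,
$$
E\chi(\langle v,s\rangle+e)=\rho\kappa^k\ge\rho_0e^{-\gamma}\Big(\frac\gamma{4k}\Big)^k. \tag{A.6}
$$
For uniform $v$ the same expectation is zero.

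*Step 2: the populations.* The value of $p\ge2p_0$ is chosen in Step 3. Put
$$
M=\lfloor(p-1)/p_0\rfloor\ge p/(2p_0),\qquad \epsilon=\min(1,M/n_B).
$$
Draw keys $s_1,\dots,s_M$ independently and uniformly from $\mathcal K$. For $j=0,\dots,M$, define a law $P_j$ by generating the $N$ units independently given the keys, as follows.

1. Draw independently $R_i\sim\text{Bernoulli}(f)$, a reference indicator $I_i\sim\text{Bernoulli}(n_B/N)$, and a stratum $H_i$. Each of the strata $1,\dots,M$ has probability $\epsilon/M$, and stratum $0$ has probability $1-\epsilon$.
2. Draw $v_i$ uniformly if $R_i=1$ or $H_i=0$. Otherwise draw it from $g_{s_{H_i}}$.
3. Let $x_i$ consist of an intercept and $M$ slots of length $p_0$, padded with zeros to length $p$. If $H_i\ge1$, put $\xi(v_i)$ in slot $H_i$. All other slots are zero.
4. Put $w_i=\langle v_i,s_{H_i}\rangle+e_i$ if $1\le H_i\le j$, and draw $w_i$ uniformly otherwise. Draw $y_i\sim\text{Bernoulli}[\{1+\chi(w_i)\}/2]$.

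Condition on the keys and on all the $(x_i,y_i)$. The law of $y_i$ given $x_i$ does not involve $R_i$. By Bayes' rule, the $R_i$ are therefore independent, with logits $\operatorname{logit}f-\log g_{s_{H_i}}(v_i)$, or $\operatorname{logit}f$ in stratum $0$. This is model **A1**, with $\|\theta_0\|_\infty\le\gamma$. The $I_i$ form an independent Poisson sample. Thus, for large $p$, each $P_j$ is a mixture of admissible problems.

Write $E_j$ for expectation under $P_j$. By (A.6) and $f\le1/2$,
$$
E_0\mu_y=\frac12,\qquad E_M\mu_y\ge\frac12+\Delta,\qquad \Delta=\frac{\epsilon\rho_0e^{-\gamma}}4\Big(\frac\gamma{4k}\Big)^k .
$$
Given the keys, the $y_i$ are independent and their mean does not depend on the keys. Hence $\operatorname{Var}_j(\mu_y)\le1/(4N)$.

*Step 3: the choice of $p$.* Let $r$ be the assumed accuracy.

In part (i), $\epsilon\ge\min(1,p/n_B)/(2p_0)$, and both $\log p_0$ and $k\log k$ are $O(\sqrt\ell\log\ell)$. Take $p=2^{\lceil K\sqrt\ell\log\ell\rceil}$. For any given $\eta'>0$, a sufficiently large constant $K$ ensures $\Delta\ge p^{-\eta'}\min(1,p/n_B)$. Choose $\eta'<\eta$, and also $\eta'<\min(b/2,1-b/2)$ if $b<2$.

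In part (ii), take $p=\lceil(4p_0)^{1/(1-b)}\rceil$. Then $M\ge2p^b\ge n_B$, so $\epsilon=1$ and $\Delta$ is a positive constant.

In both parts, for large $\ell$, we have $\Delta\ge8r$ and $\Delta\ge p^{-O(1)}$. If $b<2$, we also have $\Delta\sqrt N\to\infty$.

We now define a polynomial-time statistic $\Phi$ such that
$$
E_M\Phi-E_0\Phi\ge\Delta/2. \tag{A.7}
$$
If accuracy refers to bias, take $\Phi=\hat\mu$; the left side is then at least $\Delta-2r$. If it refers to error in probability, take $\Phi=I(\hat\mu>1/2+\Delta/2)$. By Chebyshev's inequality for $\mu_y$, the left side is then at least $1/3-o(1)$, which suffices because $\Delta\le1/2$.

*Step 4: removing the key from the reference sample.* Let $J$ be uniform on $\{1,\dots,M\}$. By (A.7), the average of $E_J\Phi-E_{J-1}\Phi$ is at least $\Delta/(2M)$. Let $V$ consist of:

- $J$ and the keys of the other strata;
- all the triples $(R_i,I_i,H_i)$;
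- all the pairs $(v_i,y_i)$ outside stratum $J$;
- the vectors $v_i$ of the units in stratum $J$ with $R_i=0$ and $I_i=1$.

Let $n_0$ be the number of units in the last item. The two observed samples are determined by $V$ together with the pairs $(v_i,y_i)$ of the units in stratum $J$ with $R_i=1$.

The joint law of $(V,s_J)$ is the same under $P_J$ and $P_{J-1}$. Given $V$ and $s_J=s$, the pairs $(v_i,w_i)$ of the latter units are independent. They follow the alternative with key $s$ under $P_J$, and the null under $P_{J-1}$. For any key $s$, let $\Gamma(V,s)$ be the conditional mean of $\Phi$ with these pairs drawn from the alternative, minus its conditional mean with them drawn from the null.

Let $P^*$ be the law of $V$ when the $n_0$ vectors are drawn uniformly instead. This law does not involve $s_J$. The true law of $V$ given $s_J=s$ has density $G_s(V)=\prod g_s(v_i)\le e^{\gamma n_0}$ with respect to $P^*$, where the product runs over those $n_0$ units. The count $n_0$ is binomial with mean at most $n_B\epsilon/M\le1$, so
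$$
E^*G_s^2\le\exp(e^{2\gamma}-1).
$$
Let $V\sim P^*$, and let $s$ be independent of $V$ and uniform on $\mathcal K$. The Cauchy–Schwarz inequality gives
$$
\frac\Delta{2M}\le E^*\{G_s(V)\Gamma(V,s)\}\le C\{E^*\Gamma(V,s)^2\}^{1/2}. \tag{A.8}
$$

*Step 5: the algorithm.* We are given a source of pairs $(v,w)$ and must decide which hypothesis holds. One trial proceeds as follows.

1. Draw $V$ from $P^*$.
2. Randomize the key. In part (i), draw $s'$ uniformly and replace each requested pair by $(v,w+\langle v,s'\rangle)$. In part (ii), draw a uniform permutation and apply it to the coordinates of each requested $v$.
3. Complete the data twice with fresh transformed pairs from the source, generating $y_i$ from $w_i$ as in Step 2. This gives values $\Phi_1$ and $\Phi_2$.
4. Complete the data twice with simulated null pairs, giving $\Phi_1'$ and $\Phi_2'$. Output $(\Phi_1-\Phi_1')(\Phi_2-\Phi_2')$.

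The four evaluations are independent given $V$ and the transformation. The transformation preserves the null, so under the null the output has mean zero.

Under the alternative, whatever the true key, the transformed key $s$ is independent of $V$. It is uniform on $\mathbb Z_q^\ell$ in part (i) and uniform on $\mathcal K$ in part (ii). The output has conditional mean $\Gamma(V,s)^2\ge0$. Since $s\in\mathcal K$ with probability at least $1/2$, (A.8) shows that the mean of the output is at least $\Delta^2/(CM^2)\ge p^{-O(1)}$.

The output is bounded by $p^{O(1)}$. By Chebyshev's inequality, comparing the average of $p^{O(1)}$ independent trials with half of this lower bound decides correctly with probability at least $3/4$.

Each trial takes time $p^{O(1)}$. The only keys needed to draw $V$ are those generated by the algorithm itself, and $g_s$ can be sampled by rejection because it is bounded by $e^\gamma$. Carrying out all random draws to total variation accuracy $2^{-\ell}$ changes the success probability by $p^{O(1)}2^{-\ell}=o(1)$.

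The total time is therefore $p^{O(1)}$. In part (i) this is $\exp\{O(\sqrt\ell\log\ell)\}$. In part (ii) it is $O(\ell^{C^*})$, where $C^*$ depends on the estimator and on the exponents in (2.1), but not on $k$. ∎
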